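# THE LIMITS OF MOLLIFIER SUBGRADIENTS: A SHARP THRESHOLD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a limit of smooth functions on $\mathbb R^n$ whose gradients have length between $1$ and $\kappa$. Warga's subgradients certify that $f$ has no stationary point. We ask whether mollifier subgradients can do the same. For $\kappa=1+c/\ln^2 n$ and $n$ large, the answer changes at $c_*=\pi^2u^2/2=7.102\ldots$, where $u\tanh u=1$. If $c<c_*$, averaging over balls or against an isotropic gaussian creates no critical point. If $c>c_*$, there is a single such $f$ that defeats every sequence of mollifiers: each point is a limit of local minimizers of the averaged functions, and the mollifier subgradient set is everywhere equal to Clarke's, the full ball of radius $\kappa$. Such a function also exists in each dimension $n\ge2$ when $\kappa$ is large enough.

**Keywords:** averaged functions, mollifier subgradients, derivative containers, spurious local minimizers, eikonal equation, logarithmic spirals.

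## 1. Introduction

A common way to minimize a nonsmooth function $f$ is to minimize its averages $f\star\psi^\nu$ while the mollifiers $\psi^\nu$ concentrate at the origin. Ermoliev, Norkin and Wets [**7**] identified the optimality condition that goes with this approach. They defined the set $\partial_\psi f(x)$ of mollifier subgradients by taking limits of gradients of the averages, and showed that it contains $0$ at local minimizers of strongly lower semicontinuous functions. Convergence theorems are still interpreted through this condition, see Andrieu, Chopin, Fincato and Gerber [**1**] and Miasojedow and Zakrzewski [**13**].

For Lipschitz $f$, the convex hull of $\partial_\psi f(x)$ is the subgradient set $\partial_Cf(x)$ of Clarke [**4**]; see [**7**, theorem 4.10], and Burke, Hoheisel and Kanzow [**3**] and Czarnecki and Rifford [**5**] for related results. The set $\partial_\psi f(x)$ need not be convex, so it can reject points that Clarke's condition accepts. It shares this advantage with the construction of Warga [**15**], which allows arbitrary smooth approximations and contains mollification as a special case [**7**, proposition 4.8]. Since the mollifiers may have any shape and may be chosen with full knowledge of $f$, one might expect them to do as well as arbitrary approximations.

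We show that they can lose the entire advantage, at every point, and we find where this begins. Suppose $f$ has smooth approximations whose gradients have length in $[1,\kappa]$. In high dimension the critical value of $\kappa$ is
$$1+\frac{c_*+o(1)}{\ln^2n},\qquad c_*=7.102\ldots$$
Below it, two standard kernels exclude $0$ for every such $f$ at every point. Above it, there is one $f$ for which no sequence of mollifiers excludes $0$ at any point.

The closest earlier examples known to us come from image analysis. Lifshitz and Pizer [**11**] observed that gaussian blurring can create local extrema, Lindeberg [**12**] pointed out that other planar kernels do so too, and Damon [**6**] described the generic gaussian case. There the kernel is fixed before the function is chosen. Here the function comes first. Borwein and Wang [**2**] showed that a typical Lipschitz function has maximal Clarke subgradient sets everywhere. But a typical function has a dense set of local minimizers, so it cannot separate one smoothing method from another.

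The constant $c_*$ comes from the fastest rate at which a gradient of nearly constant length can turn as the scale decreases. For bi-Lipschitz maps this question goes back to John [**9**], along with the use of bounded mean oscillation, and Gutlyanskiĭ and Martio [**8**] proved that logarithmic spirals are extremal in the plane. We need an analogue for scalar functions in all dimensions. We also hide a direction of descent by concentration of measure, a device familiar from lower complexity bounds such as those of Kornowski and Shamir [**10**].

Section 2 states the result and section 3 proves its positive half. Section 4 constructs spirals that turn at nearly the optimal rate. Section 5 uses them to defeat one mollifier at a time, and section 6 assembles a function that defeats all of them. Section 7 records what this means for minimization procedures.

## 2. Gradients confined to a shell

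Throughout, $\mathbb B$ is the closed Euclidean unit ball, smooth means $C^\infty$, and $C$ denotes absolute constants. In each dimension we fix a smooth cutoff $\chi$ with values in $[0,1]$, equal to $1$ on $\mathbb B$, vanishing for $|x|\ge2$, and satisfying $|\nabla\chi|\le2$. We put
$$u\tanh u=1,\quad u=1.1996\ldots,\qquad c_*:=\pi^2u^2/2 .$$

**2.1. Definition** ([**7**]). *A sequence of mollifiers is a sequence of probability densities $\psi^\nu$ supported in $\rho_\nu\mathbb B$, where $\rho_\nu\to0$. For Lipschitz $f$, the set $\partial_\psi f(x)$ consists of the cluster points of the sequences $\nabla(f\star\psi^\nu)(x^\nu)$ with $x^\nu\to x$.*

No regularity of $\psi^\nu$ is needed, since $\nabla f\star\psi^\nu$ is continuous. The set $\partial_\psi f(x)$ is closed and contained in $\partial_Cf(x)$. Warga's set is defined in the same way from any sequence of $C^1$ functions converging locally uniformly to $f$.

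**2.2. Definition.** *For $\kappa>1$, the class $\mathcal E_\kappa=\mathcal E_\kappa(\mathbb R^n)$ consists of the locally uniform limits of $C^1$ functions $g$ with $1\le|\nabla g|\le\kappa$ on $\mathbb R^n$.*

The Warga sets obtained from these approximations lie in $\{1\le|p|\le\kappa\}$. For such a $g$, Peano's theorem gives through each point a solution $\gamma:\mathbb R\to\mathbb R^n$ of $\dot\gamma=\nabla g/|\nabla g|$, and
$$t-s\le g(\gamma(t))-g(\gamma(s))\le\kappa\,|\gamma(t)-\gamma(s)|,\qquad s<t. \tag{2.1}$$
Hence every $f\in\mathcal E_\kappa$ is $\kappa$-Lipschitz and satisfies
$$\min_{x+r\mathbb B}f\le f(x)-r\qquad\text{for all }x\text{ and all }r>0. \tag{2.2}$$

**2.3. Definition.** *A function $f\in\mathcal E_\kappa$ defeats all mollifiers if, for every sequence of mollifiers and every $x\in\mathbb R^n$,*

(i) *for large $\nu$ the functions $f\star\psi^\nu$ have local minimizers $x^\nu$ with $x^\nu\to x$;*

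(ii) $\partial_\psi f(x)=\partial_Cf(x)=\kappa\mathbb B$.

**2.4. Theorem.**

(a) *Fix $0<c<c_*$ and let $\kappa=1+c/\ln^2n$. Let $\psi$ be the uniform density on a ball of any radius, or an isotropic gaussian density of any variance. Then, as $n\to\infty$,*
$$|\nabla(f\star\psi)(x)|\ \ge\ \cos\Big(\frac\pi2\sqrt{c/c_*}\Big)-o(1),$$
*uniformly in $f\in\mathcal E_\kappa(\mathbb R^n)$, $x$ and $\psi$.*

(b) *Fix $c>c_*$ and let $\kappa=1+c/\ln^2n$. For all sufficiently large $n$, some $f\in\mathcal E_\kappa(\mathbb R^n)$ defeats all mollifiers.*

(c) *Fix $n\ge2$. For all sufficiently large $\kappa$, some $f\in\mathcal E_\kappa(\mathbb R^n)$ defeats all mollifiers.*

Part (c) fails for $n=1$, where either $f'\ge1$ or $f'\le-1$ almost everywhere.

## 3. Averaged functions below the threshold

In this section $\sigma:=(1-\kappa^{-2})^{1/2}$ is assumed smaller than a suitable absolute constant, so that $\kappa-1\le\sigma^2$. The mean of a function $b$ over an interval $J$ is written $b_J$.

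**3.1. Lemma.** *Let $b:\mathbb R\to\mathbb R^n$ be bounded and measurable, with $|J|^{-1}\int_J|b-b_J|^2\le\sigma^2$ for all bounded intervals $J$. There is a map $M:(0,\infty)\to\mathbb R^n$ such that*
$$|M(\rho)-b_{[-\rho,\rho]}|\le C\sigma,\qquad |M(\rho)-M(\rho')|\le\frac\sigma u\,|\ln(\rho/\rho')| .$$

**Proof.** Let $I=[-e^{-2u},1]$. For $t$ uniform on $I$, the variable $-\ln|t|$ is a standard exponential variable plus $2u$ times an independent Bernoulli variable of parameter $1/(1+e^{2u})$. Its variance is therefore
$$1+u^2/\cosh^2u=u^2 .$$
Let $m$ be the mean of $\ln|t|$ over $I$, and set
$$k_0(t)=\frac{m-\ln|t|}{u^2|I|}\,\mathbb 1_I(t),\qquad k(t)=\tfrac12\,[k_0(t)+k_0(-t)].$$
Then $\int k_0=0$ and $-\int k(t)\ln|t|\,dt=1$. The Cauchy–Schwarz inequality on $rI$ and $-rI$ gives
$$\Big|\int b(rt)k(t)\,dt\Big|\le\sigma/u\qquad\text{for all }r>0. \tag{3.1}$$

The function $w(t)=t^{-1}\int_0^tk$ is even, vanishes for $|t|\ge1$, and has only a logarithmic singularity at $0$. By Fubini's theorem, $\int w=-\int k(t)\ln|t|\,dt=1$. Put $M(\rho)=\int b(\rho t)w(t)\,dt$. The first estimate holds because $w\in L^2$. Since $(tw)'=k$,
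$$M(\rho)-M(\rho')=\int_\rho^{\rho'}\frac{dr}r\int b(rt)k(t)\,dt,$$
and (3.1) gives the second. □

**3.2. Proposition.** *For each $f\in\mathcal E_\kappa$ there is a unit vector $e$ such that*
$$f(z+re)-f(z)\ge r\,(\cos\Theta-C\sigma),\qquad \Theta:=\frac\sigma u\ln\frac1r,$$
*whenever $z\in\mathbb B$, $0<r\le1$ and $\Theta\le\pi$.*

**Proof.** By compactness of the unit sphere we may assume that $f$ is $C^1$ with $1\le|\nabla f|\le\kappa$. Take a curve as in (2.1) with $\gamma(0)=z$, and let $b=\dot\gamma$. Then $|b|=1$ and $|b_J|\ge1/\kappa$, so
$$|J|^{-1}\int_J|b-b_J|^2=1-|b_J|^2\le\sigma^2 .$$
With $M$ from lemma 3.1, put $p_z(r)=M(r/\sigma)$ for $r>0$. Its length is within $C\sigma$ of $1$.

Let $\rho=r/\sigma$ and write $\gamma(\pm\rho)=z\pm\rho v_\pm$. The vectors $v_\pm$ are the means of $b$ over the two halves of $[-\rho,\rho]$, so they lie within $C\sigma$ of $p_z(r)$. For $|y|\le r$,
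$$f(z+y)-f(z)\ge\rho-\kappa|\rho v_+-y|\ge\rho-\kappa\Big(\rho-\langle v_+,y\rangle+\frac{r^2}{2\rho}\Big)\ge\langle v_+,y\rangle-C\sigma r .$$
Comparison with $\gamma(-\rho)$ gives the corresponding upper bound. Thus
$$|f(z+y)-f(z)-\langle p_z(r),y\rangle|\le C\sigma r\qquad\text{for }|y|\le r. \tag{3.2}$$

Applying (3.2) to the balls $z+\mathbb B\subset2\mathbb B$ yields $|p_z(1)-p_0(2)|\le C\sigma$. Let $e=p_0(2)/|p_0(2)|$. By lemma 3.1, the path $p_z$ restricted to $[r,1]$ has length at most $\Theta$. Hence the angle between $p_z(r)$ and $e$ is at most $\Theta+C\sigma$. Now take $y=re$ in (3.2). □

**3.3. Theorem.** *Let $\psi$ be a probability density with finite first moment and with mass $\varepsilon$ outside $\mathbb B$. Suppose $\|\psi(\cdot+y)-\psi\|_{L^1}\le\Lambda|y|$ for all $y$, where $\Lambda\ge1$ and $(\sigma/u)\ln\Lambda\le\pi/2$. Then for all $f\in\mathcal E_\kappa$ and all $x$,*
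$$|\nabla(f\star\psi)(x)|\ge\cos\Big(\frac\sigma u\ln\Lambda\Big)-C\sigma\ln\frac1\sigma-3\varepsilon .$$
*The same bound holds for every dilate of $\psi$.*

**Proof.** The class $\mathcal E_\kappa$ is invariant under $f\mapsto f(x+\theta\,\cdot)/\theta$, so it suffices to treat $\psi$ itself at $x=0$. Let $F=f\star\psi$, $r=\sigma/\Lambda$, and take $e$ from proposition 3.2. Since $\nabla F$ is $\kappa\Lambda$-Lipschitz,
$$\langle\nabla F(0),e\rangle\ge\int\frac{f(re-z)-f(-z)}r\,\psi(z)\,dz-\kappa\sigma .$$
Use proposition 3.2 for $z\in\mathbb B$, and bound the quotient below by $-\kappa$ elsewhere. □

**Proof of theorem 2.4(a).** For the uniform density on $\mathbb B$ we have $\varepsilon=0$, and the hypothesis on translates holds with constant $2V_{n-1}/V_n\le2\sqrt n$, where $V_n$ is the volume of the unit ball. For the gaussian with covariance $I/(4n)$ it also holds with constant $2\sqrt n$, and $\varepsilon\le1/n$ by Chebyshev's inequality. Take $\Lambda=2\sqrt n$. As $\sigma\ln n\to\sqrt{2c}$,
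$$\frac\sigma u\ln\Lambda\longrightarrow\frac{\sqrt{2c}}{2u}=\frac\pi2\sqrt{c/c_*}\,.\qquad\square$$

**3.4. Remark.** For the uniform density on the cube inscribed in $\mathbb B$ one can take $\Lambda=n$. So the Steklov averages of functions in $\mathcal E_\kappa$ have no critical points when $c<c_*/4$ and $n$ is large. □

## 4. Spirals

We now show that the turning rate $\sigma/u$ can be approached. From here on $\sigma$ is a small free parameter, and in any dimension
$$S_\sigma:=\{\,p:\ \big||p|^2-1\big|<\sigma^2/2\,\}.$$
The squared gradient of $x_1+\sigma^2U(x_1,x_2/\sigma)$ is $1+\sigma^2\mathcal H(U)+\sigma^4U_t^2$, where, for $U=U(t,y)$,
$$\mathcal H(U):=2U_t+U_y^2 .$$
Call a smooth function $U$ *feasible* if $|\mathcal H(U)|<1/2$ on its domain. The transformations
$$(T_{\rho,v}U)(t,y):=\rho\,U\Big(\frac t\rho,\frac{y-vt}\rho\Big)+vy-\frac{v^2t}2,\qquad\rho>0,\ v\in\mathbb R,$$
preserve feasibility and satisfy $T_{\rho,v}T_{\rho',v'}=T_{\rho\rho',v+v'}$.

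**4.1. Lemma.** *Let $0<\lambda_1<1/u$. There are feasible functions $U^\lambda$ on $\mathbb R^2\setminus\{0\}$, for $0\le\lambda\le\lambda_1$, depending continuously on $\lambda$ in $C^1_{\rm loc}$, such that $U^0=0$ and*
$$T_{\rho,\lambda\ln(1/\rho)}U^\lambda=U^\lambda\qquad\text{for all }\rho>0. \tag{4.1}$$

**Proof.** Let $\ell=1/u$. The definition of $u$ says that $\ell\ln\frac{1+\ell}{1-\ell}=2$. Hence
$$\xi(q):=-q-\ell\ln|q|$$
takes the same value $\xi_0$ at $q=-1-\ell$ and at $q=1-\ell$. It maps $(-\infty,-1-\ell]$ onto $[\xi_0,\infty)$ and $[1-\ell,\infty)$ onto $(-\infty,\xi_0]$, with negative derivative. For $q$ in these half-lines set
$$\Phi(\xi(q)):=\tfrac12\,[\ell^2-(q+\ell)^2].$$
This defines a continuous function on $\mathbb R$. Away from $\xi_0$ it is smooth with $\Phi'=q$, so the expression
$$2\Phi-\ell^2+(\Phi'+\ell)^2 \tag{4.2}$$
vanishes there. At $\xi_0$ we have $2\Phi-\ell^2=-1$, and $\Phi'+\ell$ jumps from $1$ to $-1$. Given $\varepsilon>0$, round off this corner in a small interval, so that $\Phi$ becomes smooth and (4.2) takes its values in $[-1-\varepsilon,\varepsilon]$.

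For $t\ne0$ put
$$U(t,y):=\frac{y^2}{2t}+t\,\Phi\Big(\frac yt+\ell\ln|t|\Big).$$
Differentiation shows that $\mathcal H(U)$ is the expression (4.2). Substitution shows that $U$ satisfies (4.1) with $\lambda=\ell$.

Near a point $(0,y_0)$ with $y_0\neq0$, the equation $y=\zeta-\ell t\ln|\zeta|$ defines a smooth function $\zeta(t,y)$ close to $y_0$. For $t\neq0$ we have $y/t+\ell\ln|t|=\xi(-\zeta/t)$, which is far from $\xi_0$. Therefore
$$U=\ell\zeta\,(1-\ln|\zeta|)+\tfrac12\ell^2t\ln^2|\zeta| ,$$
and $U$ extends smoothly to $\mathbb R^2\setminus\{0\}$.

For $\lambda>0$ let $\theta=\lambda/\ell$ and
$$U^\lambda(t,y):=\theta^2\,[\,U(t,y/\theta)+t/4\,].$$
Then (4.1) holds, and $|\mathcal H(U^\lambda)|\le(\lambda_1u)^2(\frac12+\varepsilon)<\frac12$ for small $\varepsilon$.

It remains to check continuity at $\lambda=0$. The invariance of $U$ relates a point of norm $N\ge2$ to a point of the unit circle, with $1\le\rho\le N(1+\ln\rho)$. At such a point $U_y=O(\ln N)$, hence $U_t=O(\ln^2N)$ and $U=O(N\ln^2N)$. On compact subsets of $\mathbb R^2\setminus\{0\}$, the $C^1$ norm of $U^\lambda$ is therefore $O(\theta\ln^2\theta)$ as $\theta\to0$. □

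Next we switch the spiral on and off, at a cost independent of its length.

**4.2. Lemma.** *Let $0<\lambda_1<1/u$. There is $r_0>0$ such that for all large $L$ there is a feasible $W$ on $\mathbb R^2$, compactly supported in the open unit disc, with*
$$W(t,y)=Vy-\tfrac12V^2t\quad\text{when }\ |t|,\ |y-Vt|\le r_0e^{-L},\qquad V:=\lambda_1L. \tag{4.3}$$

**Proof.** Write $U\rightsquigarrow U'$ if some feasible function on $\mathbb R^2\setminus\{0\}$ equals $U$ near infinity and $U'$ near $0$. This relation is preserved by every $T_{\rho,v}$. By uniform continuity on the annulus where $\chi$ varies, the function $(1-\chi)U^\lambda+\chi U^{\lambda'}$ shows that $U^\lambda\rightsquigarrow U^{\lambda'}$ whenever $|\lambda-\lambda'|$ is below a fixed positive number.

Suppose $G$ realizes $U^\lambda\rightsquigarrow U^{\lambda'}$ and $G'$ realizes $U^{\lambda'}\rightsquigarrow U^{\lambda''}$. Let $T=T_{\rho,\lambda'\ln(1/\rho)}$. Then $TG'$ equals $U^{\lambda'}$ outside a set that shrinks to the origin as $\rho\to0$. For small $\rho$ we can paste $TG'$ into $G$, obtaining
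$$U^\lambda\rightsquigarrow TU^{\lambda''},\qquad\text{and hence}\qquad T^{-1}U^\lambda\rightsquigarrow U^{\lambda''}. \tag{4.4}$$
By (4.1), any transform of a function $U^\lambda$ with $\lambda>0$ equals $T_{\rho',0}U^\lambda$ for some $\rho'$. Moreover $T_{\rho',0}$ fixes the zero function. So the first relation in (4.4) gives $0\rightsquigarrow U^{\lambda''}$ when $\lambda=0<\lambda''$, and the second gives $U^\lambda\rightsquigarrow0$ when $\lambda''=0<\lambda$.

After finitely many steps we have functions realizing $0\rightsquigarrow U^{\lambda_1}$ and $U^{\lambda_1}\rightsquigarrow0$. Paste these two as above, with $\rho=e^{-L}$. The result is supported in a disc independent of $L$, and it equals $T_{\rho,V}0$ on a set of the form in (4.3). A fixed dilation $T_{\rho_0,0}$ brings the support into the open unit disc. □

**4.3. Proposition.** *Let $0<\lambda<1/u$. For all small $\sigma$ there are a smooth $H:\mathbb R^2\to\mathbb R$ and $a\in[1,2]$ such that*
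$$H(x)=x_1\ \text{ for }|x|\ge1,\qquad H(x)=ax_2\ \text{ for }|x|\le e^{-\pi/(2\lambda\sigma)} .$$
*Moreover, $H$ is the endpoint of a $C^1$-continuous path that starts at $x_1$ and consists of smooth functions equal to $x_1$ for $|x|\ge1$, all with gradients in $S_\sigma$.*

**Proof.** Choose $\lambda_1\in(\lambda,1/u)$. Fix $L$ in lemma 4.2 so large that $\omega:=r_0e^{-L}/2<1$ and $V>\lambda\ln(1/\omega)$.

For $0<s\le\sigma$, consider the following operation. In the rectangle $|x_1|\le r$, $|x_2|\le sr$, replace $x_1$ by
$$x_1+s^2r\,W\Big(\frac{x_1}r,\frac{x_2}{sr}\Big).$$
The squared gradient becomes $1+s^2\mathcal H(W)+O(s^4)$. By (4.3), near the origin the new function is linear with gradient $(1-s^2V^2/2,\ sV)$. This vector has squared length $1+s^4V^4/4$ and argument $\vartheta(s)=sV+O(s^3)$. For small $s$, the region of linearity contains the original rectangle, rotated by $\vartheta(s)$ and contracted by the factor $\omega$. We can therefore repeat the operation there, in the rotated coordinates and multiplied by the new slope.

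Let $m=\lceil\pi/(2\vartheta(\sigma))\rceil$, choose $s\le\sigma$ with $m\vartheta(s)=\pi/2$, and perform $m$ operations starting from $r=1/2$. The slopes accumulate to $1+O(s^3)$. Since $\max|\mathcal H(W)|<1/2$, all gradients lie in $S_\sigma$. The final function equals $ax_2$ on the disc of radius $s\omega^m/2$. This radius exceeds $e^{-\pi/(2\lambda\sigma)}$ for small $\sigma$, because $s\sim\sigma$ and $m\sim\pi/(2\sigma V)$.

For the path, carry out the operations one after another, each through the family $\theta^2W(t,y/\theta)$, $0<\theta\le1$. These functions are supported in the unit disc, obey the same bound on $\mathcal H$, and tend to $0$ in $C^1$ as $\theta\to0$. □

## 5. Wells of averaged functions

A continuous function $F$ has a *well* if $\min_QF<\min_{\partial Q}F$ for some compact set $Q$. The difference is the *depth* of the well. A well contains a local minimizer, and it survives any perturbation whose oscillation on $Q$ is less than the depth.

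Let $n\ge2$. A *shell* is a set $S=\{r_1<|p|<r_2\}$ with $0<r_1<r_2<\infty$. A smooth function on $\mathbb R^n$ is *admissible* if its gradients lie in a compact subset of $S$. It is *deformable* if it is joined to a linear function by a path of admissible functions that is continuous for the seminorm $\|h\|=\sup|\nabla h|$.

**5.1. Lemma.** *Let $p\in S$.*

(i) *If $h$ is deformable and $R>0$, there is $w\in C_c^\infty$ such that $\langle p,\cdot\rangle+w$ is admissible and equals $h-h(0)$ on $R\mathbb B$.*

(ii) *An admissible function can be changed within an arbitrarily small ball about a given point so that it stays admissible and becomes affine, with gradient $p$, near that point.*

**Proof.** (i) Since $S$ is connected, the path may start at $\langle p,\cdot\rangle$. Its gradients lie in one compact subset of $S$. Choose members $h_0=\langle p,\cdot\rangle,\dots,h_N=h-h(0)$, normalized to vanish at $0$, with $\|h_i-h_{i-1}\|\le\varepsilon$. Let $R_i=2^{N-i}R$ and
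$$w(x)=\sum_{i=1}^N\chi(x/R_i)\,[h_i(x)-h_{i-1}(x)].$$
For $R_i\le|x|\le2R_i$ we have $|p+\nabla w-\nabla h_{i-1}|\le5\varepsilon$. It suffices to take $\varepsilon$ small.

(ii) First cut off the Taylor remainder, which makes the function affine near the given point $x_0$. Then apply (i), with the present gradient outside and $h=\langle p,\cdot\rangle$ inside, and add $rw((x-x_0)/r)$ for small $r$. □

For Lipschitz $h$ and a probability measure $\mu_0$, we interpret $h\star\mu_0$ up to an additive constant as $\int[h(x-z)-h(-z)]\,\mu_0(dz)$. Put $\delta:=(\ln n)^{-3}$. We shall repeatedly use the following slack: for fixed $s_1<s$ and large $n$, the closed $C\delta$-neighborhood of $S_{s_1/\ln(n-1)}$ lies in $S_{s/\ln n}$.

**5.2. Proposition.** *Let $s>\pi u$, $n\ge n_0(s)$ and $S=S_{s/\ln n}$. For every nonatomic probability measure $\mu_0$ on $\mathbb R^n$ and every $v\in\mathbb B$, there is a deformable $h$ such that $h\star\mu_0-\langle v,\cdot\rangle$ has a well.*

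**Proof.** We first treat $v=0$. The plan is to make $h$ agree with a convex function on nearly all of the mass.

Choose $s_1\in(\pi u,s)$, $0<\lambda<1/u$ and $\gamma\in(0,1/8)$ with $\pi/(2\lambda s_1)\le\frac12-3\gamma$. Take $H$ from proposition 4.3 with $\sigma=s_1/\ln n$. Then $H(x)=ax_2$ for $|x|\le n^{-1/2+3\gamma}$. Put
$$\varepsilon=n^{-1/2+\gamma},\qquad d=\lceil n^{1-2\gamma}\rceil,\qquad\beta=\sqrt{d/n}\sim n^{-\gamma}.$$

*Centering.* Let $-Y$ have law $\mu_0$, and write $\hat y=y/|y|$. We are free to translate and dilate $\mu_0$. Translating by a minimizer of the differentiable coercive function $x\mapsto E(|x+Y|-|Y|)$ gives $E\hat Y=0$. A dilation then gives $\mathbf P[|Y|<1]\le\delta\le\mathbf P[|Y|\le1]$.

By averaging over $\delta\mathbb B$, some further translation of length at most $\delta$ makes $\mathbf P[|Y|\le\delta/2]\le2^{-n}$. It changes $\hat Y$ by at most $2\delta$ wherever $|Y|\ge1$ held before. Thus
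$$|E\hat Y|\le4\delta,\qquad\mathbf P[|Y|\le2]\ge\delta,\qquad\mathbf P[|Y|\le\delta/2]\le2^{-n}. \tag{5.1}$$

*Choice of axes.* Let $e$ be a unit vector and $P$ an orthogonal projection of rank $d$ with $Pe=0$. Call $y$ *typical* if
$$|y|>\delta/2,\qquad|\langle e,\hat y\rangle|\le\varepsilon,\qquad\big||P\hat y|-\beta\big|\le\varepsilon .$$
Rotate the pair $(e,P)$ uniformly at random. By Lévy's inequality [**14**], a $1$-Lipschitz function on the unit sphere differs from its median by more than $t$ on a set of normalized measure at most $2e^{-(n-2)t^2/2}$. The function $|P\cdot|$ has mean square $\beta^2$, so its median is $\beta+O(n^{-1/2})$. Hence, for fixed $y\neq0$, one of the last two conditions fails with probability at most $4\exp(-n^{2\gamma}/10)$. Also $|P\,E\hat Y|^2$ has mean $\beta^2|E\hat Y|^2$. By (5.1), Fubini's theorem and Markov's inequality, we can fix $(e,P)$ with
$$\mathbf P[Y\text{ is not typical}]\le n^{-3},\qquad|P\,E\hat Y|\le8\beta\delta. \tag{5.2}$$

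*The function.* Let $t(x)$ be smooth and positive, with $|\nabla t|\le\beta/2$ and $t(x)=\beta|x|/2$ for $|x|\ge\delta/4$. With $K(\xi)=H(\xi)-\xi_1$, define
$$h_0(x)=\langle e,x\rangle+tK(\xi)+2at,\qquad\xi=\Big(\frac{\langle e,x\rangle}t,\ \frac{|Px|}t-2\Big).$$
Since $K$ vanishes outside the unit disc, $h_0$ is smooth even where $Px=0$. Its gradient is
$$\partial_1H(\xi)\,e+\partial_2H(\xi)\frac{Px}{|Px|}+\big[K-\xi_1\partial_1K-(\xi_2+2)\partial_2K+2a\big]\nabla t. \tag{5.3}$$
The first two terms together have length $|\nabla H(\xi)|$, and the last has length at most $C\beta\le\delta$. This remains true along the path from $H$ to $x_1$. So $h_0$ is deformable, and stays so when we add a smooth function of seminorm at most $C\delta$.

Let $y$ be typical and $|x|\le1/n$. Then $|x|\le\varepsilon|y|$, and at the point $y+x$ we have $|\xi|\le20\varepsilon/\beta\le n^{-1/2+3\gamma}$. Hence $h_0(y+x)=a|P(y+x)|$. Use convexity for typical $Y$ and the bound $\|h_0\|\le2$ otherwise. This gives
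$$E[h_0(Y+x)-h_0(Y)]\ge\langle v_1,x\rangle-2n^{-3}|x|,\qquad v_1:=aE\Big[\frac{PY}{|PY|};\ Y\text{ typical}\Big].$$
For typical $y$ we have $\big|Py/|Py|-P\hat y/\beta\big|\le\varepsilon/\beta\le\delta$. So (5.2) implies $|v_1|\le C\delta$.

The convex function $\varphi(x)=\sqrt{1+|x|^2}$ has hessian at least $I/32$ on $3\mathbb B$. Let
$$h=h_0+\delta\varphi-\langle v_1+\delta E\nabla\varphi(Y),\cdot\rangle .$$
This function is deformable. By (5.1), for $|x|=1/n$,
$$E[h(Y+x)-h(Y)]\ge\frac{\delta^2}{64n^2}-\frac2{n^4}>0 .$$
Thus $h\star\mu_0$ has a well.

*General $v$.* Only countably many lines have positive $\mu_0$-measure. Choose a unit vector $e_0$ parallel to none of them and $b\in[0,1)$ such that $|v-be_0|\le\delta$. Write $x=x_0e_0+x'$ with $x'\perp e_0$. The projection of $\mu_0$ on $e_0^\perp$ is nonatomic. Let $\tilde h$ be the function just constructed for this projection, in dimension $n-1$ and with $s_1$ in place of $s$. Put
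$$h(x)=bx_0+\sqrt{1-b^2}\,\tilde h(x')-\delta\chi(x_0)+\langle v-be_0,x\rangle .$$
The first two terms have squared gradient $1+(1-b^2)(|\nabla\tilde h|^2-1)$, so $h$ is deformable.

Up to a constant, $h\star\mu_0-\langle v,\cdot\rangle$ is the sum of a function of $x'$ that has a well and a function of $x_0$ that is nonpositive, not identically zero, and tends to $0$ at infinity. The latter also has a well, and the product of the two wells is a well of the sum. □

A mollifier viewed at one scale may look as if it had atoms, or as if part of its mass were at infinity. We therefore work with the following class of measures.

**5.3. Definition.** *Let $\mathcal M$ be the set of positive measures $\mu$ on $\mathbb R^n$ of total mass at most $1$ such that $\mu(2\mathbb B)\ge1/2$ and every open ball of radius $1$ has measure at most $1/2$. A pattern is a pair $(p,w)$ with $w\in C_c^\infty$ and $\langle p,\cdot\rangle+w$ admissible. The shell $S=\{r_1<|p|<r_2\}$ is rich if, for every $\mu\in\mathcal M$ and every $q$ with $|q|<r_2$, there is a pattern for which*
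$$F:=\langle p-q,\cdot\rangle+w\star\mu \tag{5.4}$$
*has a well.*

Richness is unchanged when $S$ is dilated. For $q\in S$ the requirement always holds: take $p=q$ and $w=-\varepsilon\chi$ with $\varepsilon$ small.

**5.4. Remark.** The set $\mathcal M$ is compact in the vague topology, and vague convergence of $\mu$ implies locally uniform convergence of $w\star\mu$. Fix $q$, and suppose that for each $\mu\in\mathcal M$ some pair $(p,w)$ produces a well in (5.4). Then finitely many of these pairs suffice. Moreover, there are $R\ge1$ and $\eta\in(0,1]$ such that their functions $w$ are supported in $R\mathbb B$ and, for each $\mu$, one of them produces a well in $R\mathbb B$ of depth at least $\eta$. □

**5.5. Theorem.**

(a) *If $s>\pi u$ and $n$ is large, every shell containing $S_{s/\ln n}$ is rich.*

(b) *For each $n\ge2$, every shell with $r_2/r_1$ sufficiently large is rich.*

**Proof.** (a) We may assume $|q|\le1$. Write
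$$\mu=\alpha\mu_0+\sum_j\alpha_j\boldsymbol\delta_{z_j},\qquad m=1-\mu(\mathbb R^n),$$
where $\mu_0$ is a nonatomic probability measure and the $z_j$ are the distinct atoms. The numbers $m,\alpha/2,\alpha/2,\alpha_1,\alpha_2,\dots$ are at most $1/2$ and sum to $1$.

Divide them into three groups: the first term at which the partial sum exceeds $1/2$, the terms before it, and the terms after it. Each group has sum at most $1/2$, so the three sums are the sides of a possibly degenerate triangle. Thus there are unit vectors whose combination with these weights is $0$. By moving the three directions together and then rotating, we can obtain any vector of $\mathbb B$. Hence there are unit vectors $p,p_j$ and a vector $v\in\mathbb B$ with
$$mp+\alpha v+\sum_j\alpha_jp_j=q .$$

Work first in $S_{s_1/\ln n}$, where $\pi u<s_1<s$. Take $h$ from proposition 5.2 and $g=\langle p,\cdot\rangle+w$ from lemma 5.1(i), with $R$ large. The function (5.4) satisfies
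$$\nabla F(x)=mp-q+\int\nabla g(x-z)\,\mu(dz).$$
If there are no atoms, this converges locally uniformly to $\alpha[\nabla(h\star\mu_0)-v]$ as $R\to\infty$. So $F$ has a well for large $R$.

If there are atoms, let $\bar x$ be a local minimizer of $h\star\mu_0-\langle v,\cdot\rangle$. By lemma 5.1(ii), change $g$ in small disjoint balls so that $\nabla g(\bar x-z_j)=p_j$ for $j\le J$. Take $R$ large, the mass of the remaining atoms small, and then the balls small. Then $|\nabla F(\bar x)|\le\delta$. Replacing $p$ by $p-\nabla F(\bar x)$ makes $\bar x$ a critical point of $F$. Finally add to $w$ the function
$$-\delta r\,\chi\big(2(x-\bar x+z_1)/r\big). \tag{5.5}$$
This lowers $F(\bar x)$ by at least $\delta r\alpha_1$. On the sphere $|x-\bar x|=r$ it lowers $F$ by at most $\delta r\,\mu\{0<|z-z_1|\le2r\}=o(r)$. For small $r$ we obtain a well. The last two changes move gradients by at most $C\delta$, so we have a pattern for $S_{s/\ln n}$.

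(b) It suffices to produce, for $q=0$ and each $\mu$, a well from a pair $(p,w)$ with $w\in C_c^\infty$ and $p+\nabla w$ nowhere zero. Indeed, the finitely many pairs of remark 5.4 are then patterns when $r_1$ is small and $r_2$ is large. They serve for all $|q|\le r_1$ once $2Rr_1<\eta$.

If $\mu$ is concentrated at a point $z_1$, its mass is $1/2$. Use lemma 5.1(ii) to change a linear function with unit gradient $p$ so that its gradient is $-p$ near $-z_1$. Then $F$ is constant near $\bar x=0$, and a small multiple of (5.5) creates a well.

Otherwise we use a wide basin with narrow outlets, in the spirit of [**11**]. Choose coordinates $x=(x_1,x')$ so that $\mu$ is not concentrated on a line parallel to the first axis. For some $\varepsilon>0$, every tube of radius $\varepsilon$ parallel to that axis has measure at most $\mu(\mathbb R^n)-3\varepsilon$.

Let $\varphi:\mathbb R^{n-1}\to[0,1]$ be smooth, with $\varphi(0)=1$, $\varphi=0$ for $|x'|\ge1$, and $\nabla\varphi\ne0$ for $0<|x'|<1$. Put $G(x)=\varphi(x'/r(x_1))$. Here the width $r$ is smooth and positive, equals $\varepsilon$ for large $|x_1|$, and is so large on so long an interval that $(G\star\mu)(0)\ge\mu(\mathbb R^n)-\varepsilon$. The support of $G$ lies in the union of a compact set and a tube of radius $\varepsilon$. So $G\star\mu\le\mu(\mathbb R^n)-2\varepsilon$ far from the origin, and $x_1-N\,G\star\mu$ has a well for large $N$.

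Let $p=e_1$ and $w=-N\chi(x_1/T)G$. For large $T$, the function (5.4) still has a well. At a point where $\nabla_{x'}w=0$, either $w=0$ or $x'=0$. In the first case $\nabla w=0$, because $w\le0$. In the second, $|\partial_1w|\le2N/T<1$. Thus $p+\nabla w$ never vanishes. □

## 6. Mollifier subgradients above the threshold

We now insert copies of the patterns at all small scales. A mollifier may place mass far from the copy being used, and that mass must mostly avoid the other copies. Placing the copies on parabolas of different curvatures achieves this.

**6.1. Lemma.** *Let $R\ge1$ and $\tau>0$. Put*
$$A_k=\{(t,t^2/k,0,\dots,0):\ t\in[1,2]\cap2^{-k/2}\mathbb Z\},\qquad B_a=a+R2^{-k}\mathbb B\quad(a\in A_k).$$
*For $k_0$ large, the balls $B_a$ of all levels $k\ge k_0$ are disjoint and lie in $3\mathbb B$. Moreover, for every $k\ge k_0$ and $z\in\mathbb R^n$:*

(i) *the proportion of $a\in A_k$ for which $B_a-z$ meets a ball $B_{a'}$, $a'\ne a$, of level between $k_0$ and $2k$ is at most $\tau$;*

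(ii) *if $D_m$ are sets with $\operatorname{diam}D_m\le\tau2^{-m}$, the proportion of $a\in A_k$ for which $B_a-z$ meets $D_1\cup\dots\cup D_{2k}$ is at most $3\tau$.*

**Proof.** The proportion of points of $A_k$ whose parameter $t$ lies in an interval of length $l$ is at most $2(l+2^{-k/2})$. So the proportion in (ii) is at most $2\tau+4k(2R2^{-k}+2^{-k/2})\le3\tau$.

Suppose $B_a-z$ meets $B_{a'}$, where $a'\in A_j$ and $a'\neq a$. With $i=\min(j,k)$, comparison of the first two coordinates gives
$$\Big|\frac{t^2}k-\frac{(t-z_1)^2}j-z_2\Big|\le CR2^{-i}. \tag{6.1}$$
If $j\ne k$, this quadratic in $t$ has leading coefficient of modulus at least $1/(i(i+1))$. So $t$ is confined to two intervals of length at most $CRi2^{-i/2}$. If $j=k$, then $|z_1|\ge2^{-k/2}-2R2^{-k}\ge\frac122^{-k/2}$. The polynomial is now linear with slope $2z_1/k$, and $t$ is confined to an interval of length at most $CRk2^{-k/2}$.

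Summing over $j$ bounds the proportion in (i) by
$$CR\Big(\sum_{j\ge k_0}j2^{-j/2}+k^22^{-k/2}\Big)\le\tau .$$
For $z=0$ both cases are impossible when $k_0$ is large, which proves disjointness. The inclusion in $3\mathbb B$ is clear. □

**6.2. Theorem.** *Let $S=\{r_1<|p|<r_2\}$ be rich, and let $\mathcal Q$ be a countable subset of $\{|q|<r_2\}$. There is a uniform limit $f$ of admissible functions with the following property. For every $q\in\mathcal Q$ and every nonempty open set $O$, there is $\rho>0$ such that $f\star\psi-\langle q,\cdot\rangle$ has a local minimizer in $O$ whenever $\psi$ is a probability density with finite first moment and $\int_{\rho\mathbb B}\psi\ge1-\rho$.*

**Proof.** Normalize $r_2=1$, so that admissible functions are $1$-Lipschitz. Enumerate the pairs $(q_l,O_l)$, $l\ge1$, with $q_l\in\mathcal Q$ and $O_l$ in a countable base of open balls.

*Construction.* We define functions $f_l$ and finite unions $\Gamma_l$ of compact segments. Each $f_l$ will be the uniform limit of a sequence of admissible functions that eventually agree with $f_l$ on any compact set disjoint from $\Gamma_l$. Start with an admissible linear $f_0$ and $\Gamma_0=\emptyset$.

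At stage $l$, take the finitely many patterns $(p_i,w_i)$ and the numbers $R,\eta$ that remark 5.4 provides for $q_l$. Put $\tau_l=\eta/(40R)$, and take $k_0$ from lemma 6.1. Choose a small closed ball $E_l\subset O_l\setminus\Gamma_{l-1}$. By lemma 5.1(ii), modify $f_{l-1}$ in the interior of $E_l$ so that it equals an affine function $L_i$ with gradient $p_i$ on disjoint balls $c_i+4s_l\mathbb B\subset E_l$.

In each of these balls, use $c_i$ as origin and $s_l$ as the unit of both length and function value. Add all the functions
$$w_{i,a}(x)=2^{-k}w_i\big(2^k(x-a)\big),\qquad a\in A_k,\ k\ge k_0 .$$
This defines $f_l$. The added functions have disjoint supports, which accumulate on one segment for each $i$. Adjoin these segments to $\Gamma_{l-1}$ to get $\Gamma_l$. The required approximations of $f_l$ are obtained by making the same changes, truncated in $k$, to those of $f_{l-1}$.

We choose the balls so small that
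$$\operatorname{diam}E_{l+m}\le\tau_ls_l2^{-m}\qquad\text{for all }l,m\ge1. \tag{6.2}$$
This imposes finitely many conditions at each stage. The difference $f_l-f_{l-1}$ is $2$-Lipschitz and supported in $E_l$. Hence $f_l$ converges uniformly to a function $f$, which is a uniform limit of admissible functions.

*Choice of a pattern.* Fix $l$ and rescale so that $s_l=1$. Let $\psi$ be as in the statement, with $\rho$ small. Let $r$ be the infimum of the radii of closed balls with $\psi$-mass at least $1/2$. Then $0<r\le\rho$. Define $k$ by $2^{-k}\le r<2^{1-k}$, and note that $k\to\infty$ as $\rho\to0$, uniformly in $\psi$.

Some closed ball of radius $2^{1-k}$ has mass at least $1/2$, and its center lies in $3\rho\mathbb B$. Translate $\psi$ so that this center is $0$. This moves the local minimizers in question by at most $3\rho$. If $Z$ has the translated density, the law $\mu$ of $2^kZ$ belongs to $\mathcal M$.

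Choose $i$ for this $\mu$ by remark 5.4, and take $c_i$ as origin. For every $a\in A_k$, the function
$$(L_i+w_{i,a})\star\psi-\langle q_l,\cdot\rangle$$
has a well in $B_a$ of depth at least $\eta2^{-k}$.

*Choice of a copy.* Call $z$ *bad for $a$* if $|z|>1$, or if $B_a-z$ meets one of the sets listed in lemma 6.1(i) or (ii), with $D_m=E_{l+m}$. Averaging over $A_k$, we find $a$ such that
$$\mathbf P[Z\text{ is bad for }a]\le4\tau_l+\rho\le5\tau_l .$$

The remainder $\Delta=f-L_i-w_{i,a}$ is $2$-Lipschitz, so its oscillation on any $B_a-z$ is at most $4R2^{-k}$. If $z$ is not bad, then $B_a-z\subset4\mathbb B$. On this set $\Delta$ consists only of stage-$l$ copies of level greater than $2k$ and of the changes made after stage $l+2k$. By disjointness and (6.2), $|\Delta|\le4R2^{-2k}$ there. The oscillation of $\Delta\star\psi$ on $B_a$ is therefore at most
$$8R2^{-2k}+20\tau_lR2^{-k}<\eta2^{-k}$$
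when $\rho$ is small. The well survives and gives a local minimizer in $O_l$. □

**Proof of theorem 2.4(b) and (c).** The shell $S=\{1<|p|<\kappa\}$ is a dilate of $S_\sigma$, where $\sigma^2=2(\kappa^2-1)/(\kappa^2+1)$. In case (b), $\sigma\ln n\to\sqrt{2c}>\pi u$. So in both cases $S$ is rich by theorem 5.5.

Apply theorem 6.2 with $\mathcal Q$ dense in $\kappa\mathbb B$ and containing $0$. We obtain $f\in\mathcal E_\kappa$. Given a sequence of mollifiers, a point $x$ and $q\in\mathcal Q$, let $O$ shrink to $x$. This yields local minimizers $x^\nu\to x$ of $f\star\psi^\nu-\langle q,\cdot\rangle$. For $q=0$ this is definition 2.3(i). In general it shows that $q\in\partial_\psi f(x)$. Since this set is closed,
$$\kappa\mathbb B\subset\partial_\psi f(x)\subset\partial_Cf(x)\subset\kappa\mathbb B .\qquad\square$$

**6.3. Remark.** Theorem 6.2 does not require bounded supports. The same $f$ therefore defeats gaussian kernels, and every sequence of densities with finite first moments that converges weakly to the point mass at $0$. □

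## 7. Numerical procedures

Method 5.2 of [**7**] accepts a point $x^\nu$ once $|\nabla(f\star\psi^\nu)(x^\nu)|\le\varepsilon_\nu$, where $\varepsilon_\nu\to0$. Theorem 2.4 describes what this test can certify.

Below the threshold, the test is strictly stronger than Clarke's condition. For any $\kappa>1$ and $n\ge2$, start from an admissible linear function and apply lemma 5.1(ii) in disjoint balls shrinking to the origin, with gradients dense in $\{1<|p|<\kappa\}$. The result belongs to $\mathcal E_\kappa$ and has $\partial_Cf(0)=\kappa\mathbb B$. Nevertheless, for $c<c_*$ and $n$ large, the test with ball or gaussian averaging accepts no point once $\varepsilon_\nu$ is small.

Above the threshold, no choice of mollifiers retains this advantage.

**7.1. Corollary.** *Under the hypotheses of theorem 2.4(b) or (c), there is a $\kappa$-Lipschitz function with the descent property (2.2) such that, for every sequence of mollifiers, every point of $\mathbb R^n$ is the limit of a sequence passing the test for all large $\nu$. This remains true if the test requires $x^\nu$ to be an exact local minimizer of the averaged function.*

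**Proof.** Combine (2.2) with definition 2.3(i). □

**7.2. Remark.** The corollary concerns what the acceptance test certifies. It does not assert that a particular descent routine, from a particular starting point, reaches these minimizers. The function of theorem 6.2 has structure at infinitely many scales, and no claim is made for piecewise smooth functions. The case $c=c_*$ and the best value of $\kappa$ in a fixed dimension are left open. □
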